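# The Exact Guarantee of the P/C Order in Troubleshooting with Postponed System Test

Claude

*Autonomous unpublished manuscript*

**Abstract.**

When the system test is expensive, a troubleshooter should perform several repair actions between tests. Finding the best plan is NP-hard, even with a single fault and independent actions. For this scenario Ottosen and Jensen proposed to sort the actions by probability over cost and then place the tests optimally, and they asked for a performance guarantee. We prove that the worst-case ratio of this heuristic is exactly $(2+\sqrt6)/4\approx1.1124$. Imperfect actions and any fixed test cost are allowed. The problem contains single-machine serial batching with total weighted completion time, where Bein, Noga and Wiegley proved this constant as a lower bound for the sorted order and conjectured that it is attained. Our theorem confirms their conjecture. The best earlier bound that we know of is $1+1/\sqrt2\approx1.707$.

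## Introduction

A technician facing a broken device must decide in which order to try the repairs, and when to check whether the device works. If checking is free, it is optimal to check after every action and to sort the actions by descending probability over cost (Kadane and Simon, 1977). We call this the *P/C order*. This paper determines how much is lost by keeping that order when checking has a price.

We use the scenario of Ottosen and Jensen (2010). There is a single fault, different actions address disjoint sets of faults, repeating an action is useless, and no new faults are introduced. A model is then given by the following parameters:

1. Actions $1,\dots,n$, with costs $c_j>0$ and repair probabilities $p_j\ge0$.
2. The probability $p_0=1-\sum_j p_j\geq 0$ that no action helps.
3. The cost $s\ge0$ of one system test.

For a set $B$ of actions, $c(B)$ and $p(B)$ denote the corresponding sums.

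**Definition 1.** A *troubleshooting sequence* $\pi=\langle B_1,\dots,B_m\rangle$ is an ordered partition of the actions into compound actions, or *batches*, each followed by a test. Its *expected cost of repair* is
$$\mathrm{ECR}(\pi)=\sum_{i=1}^m\bigl(s+c(B_i)\bigr)W_i,\qquad W_i=p_0+p(B_i\cup\dots\cup B_m).$$

**Algorithm 1** (Algorithm 5 of Ottosen and Jensen, with the P/C order).

1. Number the actions by descending $p_j/c_j$, breaking ties arbitrarily.
2. By dynamic programming, return the cheapest sequence whose batches are consecutive intervals of this list.

We write ALG for the ECR of the result, and OPT for the least ECR of any sequence. Ottosen and Jensen found ALG within 0.7% of OPT on their four artificial models, and left performance guarantees as an open problem.

Lín (2011) confirmed their conjecture that the scenario is NP-hard. For $p_0=0$ it is the scheduling problem $1\,|\,s\text{-batch}\,|\sum w_jC_j$, with processing times $c_j$, weights $p_j$ and setup time $s$. Albers and Brucker (1993) proved that problem NP-hard and solved it in linear time for a fixed order. Bein, Noga and Wiegley (2007) obtained the ratio 2 with the P/C order. They showed that no algorithm keeping this order can beat $(2+\sqrt6)/4$, and conjectured that some such algorithm attains this value.

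Tan, Xu and Nagarajan (2024) gave a general method for batching a sequential testing policy. Applied to the P/C order, their argument yields $1+1/\sqrt2$. For the related problem in which components fail independently, Segev and Shaposhnik (2022) gave an approximation scheme, and Harris, Nagarajan and Tan (2025) treated subadditive costs. These last two works do not bound the loss from a fixed order.

Our result is the following.

**Theorem 1.** *Let $\rho=(2+\sqrt6)/4$. For every model as above, $\mathrm{ALG}\le\rho\cdot\mathrm{OPT}$. No smaller constant has this property.*

The second sentence is the lower bound of Bein, Noga and Wiegley. We include an example for completeness.

**Example 1.** Let $x=(\sqrt6-2)/2$, and take $s=c_1=p_1=x$ and $c_2=p_2=1-x$. Both $\langle\{1,2\}\rangle$ and $\langle\{1\},\{2\}\rangle$ have ECR $1+x$, while $\langle\{2\},\{1\}\rangle$ has ECR $1+2x^2$. The quotient is $\rho$. An arbitrarily small decrease of $c_1$ makes the P/C order unique.

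The upper bound is proved by induction, in the spirit of the local-ratio method (Bar-Yehuda and Even, 1985). We remove a prefix of the sorted list and perform it in one or two batches. We then show that the removal saves the optimal sequence at least $1/\rho$ times what these batches cost. The natural prefix has about the same probability as the first optimal batch. If that prefix is spread over many optimal batches, a shorter one is used.

## Removing A Prefix

Put
$$\varepsilon=5-2\sqrt6=0.101020\ldots,\qquad q=1-\varepsilon=1/\rho=0.898979\ldots$$
Then $q^2=8\varepsilon$, so
$$qv-\varepsilon-2v^2\le0\quad\text{for all }v.\tag{1}$$
We shall also use the concave function
$$f(x)=\frac{(x-\varepsilon)(1-x)}{x}=1+\varepsilon-x-\frac\varepsilon x\le(1-\sqrt\varepsilon)^2<0.466\qquad(x>0).$$

For the induction, a *model* is a list of actions with $p_j>0$, $c_j\ge0$ and $c_j/p_j$ nondecreasing, together with $p_0,s\ge0$. Its *mass* $p_0+\sum_j p_j$ need not be 1. Actions with $p_j=0$ are covered by continuity: give them probability $\eta c_j$ and let $\eta\to0$. We allow empty batches. They pay for a test, so deleting them never increases the ECR.

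For a model $I$ and a sequence $\pi$ define
$$Z(I,\pi)=q\cdot\mathrm{ALG}(I)-\mathrm{ECR}(\pi).$$
We must prove $Z\le0$. Scaling all probabilities, or all costs including $s$, scales $Z$ by the same factor.

Suppose that the claim fails, and let $n$ be the least number of actions in a counterexample. A model with fewer than $n$ actions is called *small*. All lemmas below are stated under this supposition.

**Lemma 1.** *Let $I$ be small, with mass $M$. Then $Z(I,\pi)\le0$. If the first action of $I$ has cost $c$ and lies in the first batch of $\pi$, then $Z(I,\pi)\le-\varepsilon cM$.*

*Proof.* The first claim is the minimality of $n$. For the second, lower $c$ to 0. The list remains sorted, and both ALG and $\mathrm{ECR}(\pi)$ decrease by exactly $cM$. Now apply the first claim. □

Fix a model $I$ with at most $n$ actions, positive action costs and mass 1. Fix a sequence $\pi=\langle B_1,\dots,B_m\rangle$ with $t=p(B_1)>0$, and write $Z=Z(I,\pi)$.

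Lay out the actions in sorted order as consecutive intervals of lengths $p_j$, starting at 0. Let $y_i(x)$ be the length of the part of $[0,x]$ occupied by $B_i$. We use the following functions of $x$:
$$H=\sum_{i\ge2}y_i,\quad N_3=\sum_{i\ge3}y_i,\quad N_4=\sum_{i\ge4}y_i,\quad\sigma=\sum_{i\ge2}i\,y_i,\quad Q=\sum_{2\le i<l}y_iy_l,$$
$$U=Q-\varepsilon H+y_1\cdot(x-t),\qquad F=s(q-y_1-\sigma)+U.$$
Note that $y_1+H=x$, $Q\le H^2/2$ and $Q\le HN_3$.

Each argument *focuses* on one action $J$, with interval $(a,b]$ and probability $w=b-a$. We scale the costs so that $J$ has cost $w$, and put
$$\theta=\frac a{1-a},\qquad R=\theta w,\qquad D=q\cdot\max\{0,\;aw-s(1-a)\}.$$
For $\eta,\kappa\ge0$ we have
$$\eta s+\kappa D\ge\min\{\eta R,\;\kappa qaw\}.\tag{2}$$
Indeed, the left side is affine for $s\in[0,R]$, takes these two values at the ends, and is nondecreasing for $s\ge R$. We shall often combine (2) with $a-\varepsilon\le qa$.

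For $z\in\{a,b\}$, let $A$ be the set of actions in $[0,z]$. By the scaling, $c_j\le p_j$ in $A$ and $c_j\ge p_j$ outside $A$. Let $I_z$ be the model without $A$, which has mass $1-z$. Put $X_i=B_i\setminus A$ and $x_i=p(X_i)$.

The sequence $\pi_z=\langle X_1,\dots,X_m\rangle$ is a sequence for $I_z$. For $i\ge2$, let $\pi_z^i$ arise from it by deleting the first batch and adding $X_1$ to $X_i$. The *price* of batch $i\ge2$ is
$$\Psi_i=(i-1)s+c(X_2\cup\dots\cup X_i)-(x_2+\dots+x_{i-1})\ \ge\ (i-1)s.$$

**Lemma 2.** *Let $t\ge\varepsilon$, let $z\in\{a,b\}$, and let $I_z$ be small. With all quantities taken at $z$,*
$$Z\le F(z)-g(z),\quad\text{where }g(z)=\sum_{l\ge2}y_l\bigl(\Psi_l-(l-1)s\bigr)-Z(I_z,\pi_z)\ge0,\tag{3}$$
*and for every $i\ge2$,*
$$Z\le U(z)-\varepsilon s+x_1\Psi_i-\sum_{l\ge2}y_l\Psi_l-\varepsilon\,c(A\cap B_1)+Z(I_z,\pi_z^i).\tag{4}$$
*For $z=b$, we may subtract $D$ from both right-hand sides.*

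When $X_1$ is empty, $\pi_z^i$ just deletes the first batch, and (4) holds in this sense even for $m=1$.

*Proof.* Performing $A$ as one batch gives $\mathrm{ALG}(I)\le s+c(A)+\mathrm{ALG}(I_z)$. For $z=b$, an extra test just before $J$ changes this bound by $s(1-a)-aw$, which accounts for $D$.

We have $Z\le\Delta+Z(I_z,\pi_z)$, where $\Delta=q(s+c(A))+\mathrm{ECR}(\pi_z)-\mathrm{ECR}(\pi)$. Removing $A$ lowers $W_i$ by $\sum_{l\ge i}y_l$. Hence
$$\Delta=s(q-z)+\sum_{i\ge1}c(A\cap B_i)(q-W_i)-c(X_1)z-\sum_{i\ge2}y_i\bigl[(i-1)s+c(X_2\cup\dots\cup X_i)\bigr].$$
Here $q-W_1=-\varepsilon$. For $i\ge2$,
$$q-W_i=t-\varepsilon+\sum_{l=2}^{i-1}(y_l+x_l)\ge0,$$
so we may replace $c(A\cap B_i)$ by its upper bound $y_i$. Also $c(X_1)\ge t-y_1$, and $tH-(t-y_1)z=y_1(z-t)$. Therefore
$$\Delta\le s(q-z)+U(z)-\sum_{l\ge2}y_l\Psi_l-\varepsilon\,c(A\cap B_1).$$
Since $z+\sum_{l\ge2}(l-1)y_l=y_1+\sigma$, this gives (3). Lemma 1 gives $g\ge0$. Finally,
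$$\begin{aligned}\mathrm{ECR}(\pi_z^i)-\mathrm{ECR}(\pi_z)&=-s(1-z)+x_1\sum_{l=2}^i\bigl(s+c(X_l)\bigr)-c(X_1)\sum_{l=2}^{i-1}x_l\\&\le-s(1-z)+x_1\Psi_i,\end{aligned}$$
which gives (4). □

## The Critical Action

The action with $a<t\le b$ is called *critical*. When we focus on it, we put
$$u=t-a,\qquad v=b-t,\qquad E=\varepsilon H(t)-Q(t),$$
and $H,N_3,N_4,Q,\sigma$ without an argument are taken at $t$.

At $b$ we have $x_1=H(b)-v$. In particular $v\le H\le a$ if $J\in B_1$. In that case the prices at $a$ and at $b$ coincide.

We say that $J$ is *early* if $J\in B_2$, or if $J\in B_1$ and $\Psi_2$ is a smallest price. Let $\chi=1$ if $J$ is early, and $\chi=0$ otherwise.

**Lemma 3.** *Let $t\ge\varepsilon$ and let $J\in B_k$ be critical. Then*
$$Z\le-E-(\varepsilon+\nu)s-D+\begin{cases}v(a-\varepsilon)&k\ge2,\\ v(a-H+w)-\varepsilon w&k=1,\end{cases}\tag{5}$$
*where*

- *$\nu=v$ if $k=2$;*
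- *$\nu=2v+\min\{v,N_4\}$ if $k\ge3$;*
- *$\nu=v+\min\{v,N_3\}$ if $k=1$ and $J$ is early;*
- *$\nu=2v$ if $k=1$ and $J$ is not early.*

*If $I_a$ is small, then also*
$$Z\le-E-\varepsilon s-\frac uwD-\chi\varepsilon v(1-a)+\begin{cases}uv&k\ge2,\\u(v-\varepsilon)&k=1.\end{cases}\tag{6}$$

*Proof.* For (5), work at $b$. Choose $d_i\in[0,y_i(b)]$, $i\ge2$, with sum $v$, giving priority to the highest indices. The numbers $y_i(b)-d_i$ sum to $x_1$. Average (4) with weights proportional to them; if $x_1=0$, no averaging is needed. The price terms become $-\sum_i d_i\Psi_i$.

This is at most $-\nu s$, because $\Psi_i\ge(i-1)s$. For $k\ge3$ we use $N_3(b)\ge w\ge v$ here. If $k=1$ and $J$ is not early, we use that all prices are at least $2s$.

For $k\ge2$,
$$U(b)=-E+v\bigl(a-y_k(a)-\varepsilon\bigr).$$
For $k=1$, we have $U(b)=-E+v(a-H+w)$ and $c(A\cap B_1)\ge w$. This proves (5).

For (6), we average a bound at $a$ and a bound at $b$, with weights $v/w$ and $u/w$.

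Let $k\ge2$. Then $x_1=H$ at both points. At both points, average (4) with weights $y_i(t)/H$. The price terms are $u\Psi_k(a)$ at $a$ and $-v\Psi_k(b)$ at $b$. Since $\Psi_k(a)=\Psi_k(b)+w$, they average to $uv$. The function $U$ is affine on $[a,b]$, so it averages to $U(t)=-E$.

Let $k=1$. At both points, apply (4) to a batch of smallest price $\Psi$, taking $i=2$ if possible. The price terms are at most $u\Psi$ at $a$ and at most $-v\Psi$ at $b$, so they cancel. The values $U(a)=-E-uy_1(a)$ and $U(b)=-E+v(y_1(a)+w)$ average to $uv-E$. The term $-\varepsilon w$ at $b$ contributes $-\varepsilon u$. (If $m=1$, then $v=0$ and only $b$ is used.)

If $J$ is early, it is the first action of $I_a$ and lies in the first batch of each sequence used at $a$. Lemma 1 then adds $-\varepsilon w(1-a)$ to the bound at $a$. □

The first consequence is that the induction has room to spare when one batch holds nearly all the mass.

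**Lemma 4.** *Let $I$ be small, with positive action costs and mass $M>0$. If the first batch of $\pi$ has probability at least $qM$, then $Z(I,\pi)\le-\varepsilon sM$.*

*Proof.* Scale to $M=1$ and use (6), noting that $H(b)\le1-t\le\varepsilon$. If $k=1$, then $v\le H\le\varepsilon$ and $E\ge0$. If $k\ge2$, then $u\le H$, so $uv+Q\le H(v+H)=H\cdot H(b)\le\varepsilon H$. In both cases $Z\le-\varepsilon s$. □

## Prefixes That Meet Many Batches

From now on, $I$ is a counterexample with $n$ actions and mass 1, and $\pi$ is an *optimal* sequence without empty batches. Thus $Z>0$. We may assume that all action costs are positive, by adding a small multiple of $p_j$ to each $c_j$. The aim of this section is to prove $E\ge0$.

**Lemma 5.** *We have $t\ge\varepsilon$.*

*Proof.* Suppose $t<\varepsilon$. Focus on the critical action, and put $h=H(a)$.

The proof of Lemma 2 used $t\ge\varepsilon$ only to bound $c_j(q-W_i)$ by $p_j(q-W_i)$ for $j\in A\cap B_i$, $i\ge2$. For $J$ this is an equality. For earlier actions it becomes valid after adding $(\varepsilon-t)p_j$. So (4) holds at $b$ with the extra term $(\varepsilon-t)h$.

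Average as in the proof of (5), and discard the price terms. Whether or not $J\in B_1$, we obtain
$$Z\le Q(a)-th+aw-\varepsilon w.$$
This is at most 0, since $h\le a<t<\varepsilon$. □

Next we show that the term $g$ in (3) is substantial when the prefix meets both $B_2$ and $B_3$.

**Lemma 6.** *Focus on an action $J$ with $a>0$ and $y_3(b)>0$. Let $z\in\{a,b\}$ and $M=1-z>0$. Then, at $z$,*
$$g\ge s\Bigl(\frac1{y_2}+\frac1{\min\{N_3,\varepsilon M\}}\Bigr)^{-1},\tag{7}$$
$$g\ge\min\bigl\{\varepsilon Ms,\ y_2\min\{y_3,\varepsilon M\}\bigr\}.\tag{8}$$
*The right side of (7) is read as 0 if a denominator vanishes.*

*Proof.* Some $j\in B_3$ has $c_j\le p_j$. Moving it to $B_2$ changes the ECR by $c_jp(B_2)-p_j(s+c(B_3)-c_j)$. As $\pi$ is optimal, it follows that $s\le p(B_2)=x_2+y_2$.

Let $\omega=M-x_1$. If $\omega\le\varepsilon M$, Lemma 4 gives $g\ge\varepsilon Ms$, and both claims follow. So let $\omega>\varepsilon M$.

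The sum in the definition of $g$ equals
$$\sum_{i\ge2}\Bigl[x_iy_i+\bigl(c(X_i)-x_i\bigr)\sum_{l\ge i}y_l\Bigr],$$
and all its terms are nonnegative. In particular $g\ge x_2y_2$.

Merging $X_2$ and $X_3$ in $\pi_z$ lowers its ECR by $s(\omega-x_2)-x_2c(X_3)$. By Lemma 1, $-Z(I_z,\pi_z)$ is at least this amount. Since $x_3\le\omega-x_2$, we obtain
$$g\ge x_2y_2+(\omega-x_2)\bigl(s-\max\{0,x_2-y_3\}\bigr)\quad\text{whenever }x_2\le N_3.\tag{9}$$

For (8), if $x_2>y_3$ then $g\ge y_2y_3$. Otherwise (9) gives $g\ge\omega\min\{y_2,s\}$.

For (7), there are three cases.

- If $x_2>N_3$, then $g\ge x_2y_2\ge s\,x_2y_2/(x_2+y_2)$, which suffices.
- If $s\le x_2$, then $g\ge sy_2$.
- Otherwise (9) gives $g\ge x_2y_2+(\omega-x_2)(s-x_2)$, with $x_2<s\le x_2+y_2$. This bound is affine in $s$. It equals $sy_2$ at the left end and $\omega y_2$ at the right end. At both ends, and hence throughout, it is at least $s\,\omega y_2/(\omega+y_2)$. □

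**Lemma 7.** *For each row of the table, $Q\le\gamma HS$ at every point $x$.*

| $S$ | $\gamma$ | $\mu$ | $V$ (rounded down) |
|---|---|---|---|
| $\sigma$ | 0.117 | 0.66 | 1.0005 |
| $\sigma+0.3y_2$ | 0.1123 | 0.65 | 1.0003 |
| $\sigma+2y_3$ | 0.102 | 0.65 | 1.0018 |
| $\sigma+2N_4$ | 0.1036 | 0.713 | 1.00004 |
| $\sigma-N_3$ | 0.1474 | 0.655 | 1.0009 |
| $\sigma-H$ | 0.184 | 0.7 | 1.0016 |

*Proof.* Assume $H>0$. Write $S=\sum_{i\ge2}\lambda_iy_i$, and put $\xi_i=\max\{0,\mu-\gamma\lambda_i\}$. In each row at most five $\xi_i$ are nonzero. The last column lists $V=2\mu-\sum_{i\geq2}\xi_i^2$, which exceeds 1.

From $(y_i/H)^2\ge2\xi_iy_i/H-\xi_i^2$ we get
$$\sum_{i\ge2}(y_i/H)^2\ge V-2\gamma S/H\ge1-2\gamma S/H.$$
Now use $2Q=H^2-\sum_{i\ge2}y_i^2$. □

**Proposition 1.** *We have $E\ge0$, that is, $Q(t)\le\varepsilon H(t)$.*

*Proof.* Suppose not. Since $Q<\varepsilon H$ whenever $0<H<2\varepsilon$, there is a least point $e\le t$ with $Q(e)=\varepsilon H(e)>0$. It lies in the interval $(a,b]$ of an action $J\in B_k$ with $k\ge2$ and $a>0$.

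Focus on $J$. In this proof only, put $u=e-a$ and $v=b-e$. Also put
$$\beta=q-y_1(e)-\sigma(e),\qquad a'=a-y_k(a).$$
On $[a,b]$ the function $F$ is affine with slope $a'-\varepsilon-ks$, and $F(e)\le\beta s$. Since $Z>0$, inequality (3) yields
$$\frac vw\,g(a)+\frac uw\,g(b)<\beta s,\tag{10}$$
$$g(b)+D<\beta s+v(a'-\varepsilon-ks).\tag{11}$$
In particular $\beta>0$ and $s>0$.

At $e$, each row of Lemma 7 gives $S\ge\varepsilon/\gamma$. In the order of the rows, this implies
$$\begin{gathered}\beta<0.036,\qquad\beta\le0.3\,y_2,\qquad y_3\ge0.0455+\beta/2,\\ N_4\ge0.038+\beta/2,\qquad y_1+N_3\le0.214-\beta,\qquad e\le0.35-\beta,\end{gathered}\tag{12}$$
with all functions taken at $e$. Hence $\beta/y_3(e)$ and $\beta/N_4(e)$ are below $0.65$. Also $1-b\ge0.65+\beta-v>0$ in the ranges of $v$ found below, so Lemma 6 will apply.

Suppose that $g(b)\ge Gs$ and $kv+G-\beta\ge0$ for some $G$. Then (11) and (2) give
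$$\min\{(kv+G-\beta)R,\ qaw\}<v(a'-\varepsilon)\le qaw.$$
So $v>0$ and $a'>\varepsilon$. As $\theta\ge a'/(1-a')$, we conclude that
$$kv+G-\beta\le\frac wv\,(kv+G-\beta)<f(a').\tag{13}$$
Taking $G=0$ shows that $kv<0.466+\beta<0.502$.

*Case 1: $k\ge3$.* Here $v<0.168$. At both $a$ and $b$ we have:

- $y_2=y_2(e)$, so $\beta/y_2\le0.3$;
- $N_3\ge\min\{y_3(e),N_4(e)\}$, so $\beta/N_3<0.65$;
- $M\ge0.482+\beta$, so $\beta/(\varepsilon M)<0.7$.

By (7), both $g(a)$ and $g(b)$ are at least $\beta s$. This contradicts (10).

*Case 2: $k=2$.* Now $a'=y_1(e)+N_3(e)\le0.214-\beta$. The function $f$ is concave, and increasing up to $\sqrt\varepsilon>0.3$. Moreover $f(0.214)<0.415$ and $f'(0.214)>1.2$. So the right side of (13) is at most $0.415-1.2\beta$. Taking $G=0$ now gives $v<0.208$.

We claim that $g(b)\ge\beta s$. If $v<0.168$, this follows from (7) as in Case 1. Otherwise $y_2(b)\ge0.168$ and $1-b\ge0.442+\beta$. Then $\beta/y_2(b)<0.22$ and $\beta/(\varepsilon(1-b))<0.75$, and (7) again proves the claim.

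The claim has three consequences.

- By (11), $a'-\varepsilon-2s>0$, so $s<0.0565$.
- By (13) with $G=\beta$, we have $w<0.2075-0.6\beta$.
- By (10), $g(a)<\beta s$.

Since $y_3\ge0.0455>0.8s$, inequality (8) gives
$$g(z)\ge s\cdot\min\{0.058,\ 0.8\,y_2(z)\}\quad\text{whenever }1-z\ge0.578.\tag{14}$$
This applies at $a$. Hence $0.8\,y_2(a)<\beta$ and $g(a)\ge0.8\,y_2(a)s$. It follows that
$$1-b=1-a'-y_2(a)-w\ge0.5785,$$
so (14) applies at $b$ too.

If $0.8\,y_2(b)\le0.058$, the left side of (10) is at least $0.8\,y_2(e)s\ge\beta s$, a contradiction. Otherwise $g(b)\ge0.058s$. Then (13) with $G=0.058$ gives $2w+0.058-\beta<0.415-1.2\beta$, so $w<0.1785$. Also (10) gives $u/w<0.036/0.058<0.621$.

The left side of (10), divided by $s$, is therefore at least
$$0.379\cdot0.8\,y_2(a)+\frac{0.058}{0.1785}\,u\ \ge\ 0.3\,\bigl(y_2(a)+u\bigr)=0.3\,y_2(e)\ \ge\ \beta.$$
This is again a contradiction. □

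## The Guarantee

*Proof of Theorem 1.* We keep the counterexample of the previous section, and focus on its critical action $J\in B_k$. We know that $t\ge\varepsilon$, $E\ge0$ and $Z>0$.

The last term of (5) is at most $w(a-\varepsilon)$ when $k=1$, because $v\le\min\{H,w\}$. It equals $v(a-\varepsilon)$ when $k\ge2$. This term must be positive, so $a>\varepsilon$, $v>0$, and $I_a$ is small. It is also at most $qaw$.

Applying (2) to (5) and (6), we obtain for $k\ge2$
$$qaw\ge v(a-\varepsilon)>E+(\varepsilon+\nu)R,\tag{15}$$
$$uv>E+\chi\varepsilon v(1-a)+\min\{\varepsilon R,\ qau\}.\tag{16}$$
For $k=1$ we use $v\le H\le a$, which also gives $u(v-\varepsilon)\le qau$. We obtain
$$v(a-v)+(v-\varepsilon)w>E+(\varepsilon+\nu)R,\tag{17}$$
$$u(v-\varepsilon)>\chi\varepsilon v(1-a)+\varepsilon R.\tag{18}$$
Note that $(a-\varepsilon)/\theta=f(a)$ and $1/a=1+w/R$. We derive a contradiction in each of four cases.

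*Case 1: $k=2$.* By (15), $\varepsilon+v<q(1-a)$. By (16), $u>\varepsilon(1-a)$.

Both terms of the minimum in (16) are at least $\varepsilon av+\varepsilon\theta u$. For $\varepsilon R=\varepsilon\theta(u+v)$ this is clear. For the other term,
$$qau-\varepsilon\theta u=\theta u\bigl(q(1-a)-\varepsilon\bigr)>\theta uv>\varepsilon av.$$
Thus $uv>\varepsilon v+\varepsilon\theta u$. In other words, $d=v-\varepsilon\theta$ is positive and $u>\varepsilon v/d$.

Dividing (15) by $\theta v$ gives
$$\begin{aligned}f(a)>\frac{(u+v)(\varepsilon+v)}v&>2\varepsilon+\varepsilon\theta+d+\frac{\varepsilon^2(1+\theta)}d\\&\ge2\varepsilon+\varepsilon\theta+2\varepsilon\sqrt{1+\theta}\ \ge\ 4\varepsilon+2\varepsilon a.\end{aligned}$$
Hence
$$1>3\varepsilon+(1+2\varepsilon)a+\varepsilon/a\ge3\varepsilon+2\sqrt{\varepsilon(1+2\varepsilon)}.$$
The right side equals 1, because $\varepsilon^2-10\varepsilon+1=0$.

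*Case 2: $k\ge3$.* By (15), $f(a)>\varepsilon+2v$, so $v<0.183$. Also $v<qa$, since otherwise
$$1>(1+2q)a+\varepsilon/a\ge2\sqrt{(1+2q)\varepsilon}>1.$$
So (16) reads $uv>E+\varepsilon R$.

Suppose that $uv>\kappa_1R$ and $v(a-\varepsilon)>(\kappa_2+\ell v)R$ for some $\kappa_1,\kappa_2,\ell\ge0$. From $a(1+w/R)=1$ we get
$$1>\Bigl(\varepsilon+\frac{\kappa_2R}v+\ell R\Bigr)\Bigl(\frac vR+1+\frac{\kappa_1}v\Bigr).\tag{19}$$
By the Cauchy–Schwarz inequality, the product is at least
$$\Bigl(\sqrt{\varepsilon v/R}+\bigl(\sqrt{\kappa_2}+\sqrt{\ell\kappa_1}\bigr)\sqrt{R/v}\Bigr)^2\ge4\sqrt\varepsilon\,\bigl(\sqrt{\kappa_2}+\sqrt{\ell\kappa_1}\bigr).$$
The last expression exceeds $1.0003$ when $(\kappa_1,\kappa_2,\ell)$ is any of
$$(\varepsilon+0.0052,\ \varepsilon+0.0052,\ 2),\qquad(\varepsilon,\ \varepsilon+0.0128,\ 2),\qquad(\varepsilon,\ \varepsilon,\ 3).$$
The first triple shows that $E<0.0052R$. The other two show that $N_4<0.0128$.

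Averaging (3) at $a$ and $b$ gives $0<F(t)=s(q-y_1-\sigma)-E$, so $\sigma<q$. The fourth row of Lemma 7 now yields
$$Q\le0.1036\,(q+0.0256)H,$$
so $E\ge0.0052H$. Therefore $H<R$.

Next, (19) with $(\varepsilon,0,2)$ gives
$$1>(\varepsilon+2R)\bigl(1+2\sqrt{\varepsilon/R}\bigr)\ge\varepsilon+2R+4\sqrt{\varepsilon R},$$
so $R<0.18$. Thus $Q\le H^2/2\le0.09H$, and
$$E\ge0.011H\ge0.011u>0.011\,\varepsilon R/v>0.006R.$$
This contradicts $E<0.0052R$.

*Case 3: $k=1$ and $J$ is early.* Since $R\ge av$, inequality (18) gives $u(v-\varepsilon)>\varepsilon v$. So $v>\varepsilon$, and $w_0<w\le1-a$, where $w_0=v^2/(v-\varepsilon)$.

From $Q\le HN_3$ we have $E\ge\max\{0,H(\varepsilon-N_3)\}$. Together with $H\ge v>\varepsilon$, this implies
$$E+\min\{v,N_3\}R\ge\varepsilon\min\{v,R\}.$$
So by (17), the convex function
$$\varphi(x)=v(a-v)+(v-\varepsilon)x-(\varepsilon+v)\theta x-\varepsilon\min\{v,\theta x\}$$
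is positive at $x=w$. We show that it is nonpositive at both ends of $[w_0,1-a]$.

As $a\ge v$, inequality (1) gives
$$\varphi(1-a)=qv-\varepsilon-v^2-va\le0.$$
Depending on which term attains the minimum, $\varphi(w_0)/(v\theta)$ equals
$$f(a)-\frac{v(v+\varepsilon)}{v-\varepsilon}\qquad\text{or}\qquad1-a-\frac{v(v+2\varepsilon)}{v-\varepsilon}.$$
The first expression is negative, because the fraction is at least $(3+2\sqrt2)\varepsilon>0.58$. The second is at most $(qv-\varepsilon-2v^2)/(v-\varepsilon)\le0$. This contradicts convexity.

*Case 4: $k=1$ and $J$ is not early.* By (18), $v>\varepsilon$. By (17), the affine function
$$\varphi(x)=v(a-v)+(v-\varepsilon)x-(\varepsilon+2v)\theta x$$
is positive at $w$. Also $\varphi(1-a)\le v-\varepsilon-3v^2<0$, since $12\varepsilon>1$. Hence $\varphi$ is positive at every $x\le w$.

By (18) and continuity, some $w_1\in(v,w)$ satisfies $(w_1-v)(v-\varepsilon)=\varepsilon R_1$, where $R_1=\theta w_1$. Then $\varphi(w_1)=v(a-\varepsilon-2R_1)$, so $a>\varepsilon+2R_1$. Moreover
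$$w_1=\varepsilon+(v-\varepsilon)+(w_1-v)\ge\varepsilon+2\sqrt{\varepsilon R_1}.$$
Therefore
$$1=a\Bigl(1+\frac{w_1}{R_1}\Bigr)>(\varepsilon+2R_1)\Bigl(1+\sqrt{\varepsilon/R_1}\Bigr)^2\ge2\sqrt{2\varepsilon R_1}\cdot4\sqrt{\varepsilon/R_1}=8\sqrt2\,\varepsilon>1.$$

All four cases are impossible, so no counterexample exists. Example 1 shows that $\rho$ cannot be improved. □

## Consequences

**Corollary 1.** *For $1\,|\,s\text{-batch}\,|\sum w_jC_j$, optimal batching of the jobs in order of descending weight over processing time is a $(2+\sqrt6)/4$-approximation. This schedule, and likewise the output of Algorithm 1, can be computed with $O(n\log n)$ arithmetic operations.*

*Proof.* For $p_0=0$, exchanging the order of summation in Definition 1 gives the total weighted completion time. After sorting, the algorithm of Albers and Brucker (1993) batches a fixed order optimally in linear time. For a fixed order, $p_0$ can be added to the probability of the last action without changing any ECR. □

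The upper bound also holds for Algorithm 8 of Ottosen and Jensen with the P/C order, since that algorithm only adds improving swaps.

Their other initial order, by descending efficiency $p_j/(c_j+s)$, has no constant guarantee under optimal partitioning.

**Example 2.** Let $s=1$ and $T=K^2+K+1$, for a positive integer $K$. Take $K^2$ actions of cost $K^{-2}$ and probability $1/T$, and one action of cost $K$ and probability $(K+1)/T$. The expensive action has the highest efficiency, so every partition of the efficiency order costs at least $K+1$. Performing all cheap actions first, in one batch, costs $2+(K+1)^2/T\le4$.

## Conclusion And Further Research

With a single fault, independent actions and a fixed test cost, the order that is optimal for free tests loses at most 11.24% once the tests are placed optimally. Two actions suffice to reach the exact bound. The order does not depend on the test cost, so only the partition has to be recomputed when that cost changes.

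The theorem concerns the P/C order, and does not exclude better ratios for algorithms that depart from it. In particular, we have not determined whether the swaps in Algorithm 8 improve the worst case. It would also be interesting to know whether the same constant holds for batch testing of independently failing components.

## References

S. Albers and P. Brucker. The complexity of one-machine batching problems. *Discrete Applied Mathematics*, 47:87–107, 1993.

R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics*, 25:27–45, 1985.

W. Bein, J. Noga, and J. Wiegley. Approximation for batching via priorities. *Scientific Annals of Computer Science*, 17, 2007.

B. Harris, V. Nagarajan, and R. Tan. Sequential testing with subadditive costs. arXiv:2501.18010, 2025.

J. Kadane and H. Simon. Optimal strategies for a class of constrained sequential problems. *The Annals of Statistics*, 5:237–255, 1977.

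V. Lín. Extensions of decision-theoretic troubleshooting: cost clusters and precedence constraints. In *Symbolic and Quantitative Approaches to Reasoning with Uncertainty*. Springer, 2011.

T. J. Ottosen and F. V. Jensen. *When To Test? Troubleshooting with Postponed System Test*. Technical Report 10-001, Department of Computer Science, Aalborg University, 2010.

D. Segev and Y. Shaposhnik. A polynomial-time approximation scheme for sequential batch testing of series systems. *Operations Research*, 70, 2022.

R. Tan, A. Xu, and V. Nagarajan. A general framework for sequential batch-testing. Preprint, Optimization Online, 2024.
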